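\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\rate}{\overline{\mathrm{D}}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\conG}{\widetilde{\mathcal{G}}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Phat}{\widehat{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{The Cost of Stability in Bounded Degree\\ Approximations of Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

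\begin{abstract}
Bounded in-degree approximations of directed information graphs can contain feedback loops. We ask whether such an approximation of a stable network is itself stable, and how much accuracy must be given up to make it so. We answer both questions for Gaussian autoregressive networks of $m$ processes whose coefficient matrix has norm at most $\rho<1$. For every in-degree $K\geq 2$, the optimal approximation can capture all but an $O(1/m)$ fraction of the directed information and still have unbounded variance. We give an algorithm that converts any approximation with Kullback-Leibler divergence rate $D$ into a stable one with the same in-degree and rate $O(D\log(2+m/(1+D)))$. It preserves connectivity. For $\rho>2\sqrt K/(K+1)$, this bound is optimal at every scale $1\leq D\leq m$, even among linear approximations with infinite memory. Stability thus costs a factor $\Theta(\log m)$ in the worst case. For the reverse divergence, we show that the same worst-case network is polynomially far from every in-degree $K$ network, linear or not.
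\end{abstract}

\section{Introduction}

Models of interacting time series are used in neuroscience, economics, and engineering. Such a model is read as a diagram of who influences whom. It is also run forward in time, to produce long-range forecasts or synthetic data. For the first purpose it should have few edges. For the second it should at least be stable, meaning that its variance stays bounded. This paper studies the conflict between the two requirements.

\citet{qpk} developed a method for meeting the first one. Each process is given $K$ parents and keeps its exact conditional law given its own past and theirs. The parents are chosen to minimize Kullback-Leibler (KL) divergence, optionally subject to the graph being connected. A main reason for taking $K>1$ was that a directed tree has no feedback.

Feedback has a side effect. Each conditional law is fitted to trajectories of the true network, and the divergence is evaluated on those trajectories too. When the approximation is run, its loops are fed with its own output. Consider a network in which a few strong excitatory edges per node are held in check by many weak inhibitory edges. A sparse approximation keeps the former and drops the latter, and nothing is left to restrain the excitation.

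This raises a question that does not seem to have been studied. \emph{How much worse than the optimal in-degree $K$ approximation is the best stable one?} Since an unstable mode can be spread over the entire network, one might expect that a constant fraction of the nodes must be changed. We show that a logarithmic overhead is sufficient, and that it is necessary.

\subsection{Our Contributions}

We work with first-order Gaussian autoregressive networks, the model simulated by \citet{qpk}, and assume that the coefficient matrix has norm at most $\rho<1$.

We give an algorithm that stabilizes any approximation with in-degree $K\geq2$ (Theorem~\ref{thm:upper}). A divergence rate of $D$ becomes $O(D\log(2+m/(1+D)))$, where the constant depends only on $\rho$. The algorithm gives up on a small set of nodes and rewires them into a controller for the others. The output is a first-order network with the same in-degree, and it is connected if the input was.

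We then prove a matching lower bound for all stable linear networks, with any amount of memory (Theorem~\ref{thm:lower}). In the extreme case, the optimal approximation has rate $\Theta(1)$ and the best stable one has rate $\Theta(\log m)$. Raising the in-degree from $K$ to $m^{0.99}$ improves the latter by only a constant factor. On the same network, the usual convex surrogate for stability, a norm constraint, forces rate $\Omega(m)$.

Finally, we show that the direction of the divergence matters. Every in-degree $K$ network, with arbitrary nonlinear dynamics, has reverse divergence rate $m^{\Omega(1)}$ from that network (Theorem~\ref{thm:reverse}).

\subsection{Related Work}

Optimal tree approximations go back to \citet{chowliu}. \citet{qkc} obtained the analog for random processes, and \citet{qpk} treated larger in-degrees. These works do not consider stability of the approximation. Runaway activity in fitted models of spiking neurons is analyzed by \citet{gerhard}.

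Many estimators enforce stability. \citet{lacy} restrict the coefficient matrix to be a contraction. \citet{ond} compute a nearby stable matrix by successive convex approximation. \citet{jsk} project onto the stable matrices using a relative entropy rate and prove statistical guarantees. Their projection does not preserve sparsity. The closest works impose sparsity and stationarity together, through penalized likelihood \citep{he} or through a prior \citep{heaps}. To our knowledge, none of these bounds the loss relative to the best sparse model that is not required to be stable.

Our proofs borrow several ideas. Perturbing a system generically, so that a single loop can stabilize it, is a classical method in decentralized control \citep{corfmat}. So are the rank test of \citet{hautus} and the design of a controller from a B\'ezout identity \citep{vidyasagar}. We need versions of these steps with sharp bounds and without spare edges. Separating eigenvalues by a random perturbation is known as pseudospectral shattering \citep{banks,shah}. The perturbations in those works add edges, so we use a real diagonal one. The deterministic fact behind our Lemma~\ref{lem:gap} appears in \citet{colbrook}: in a rank-one pencil, an eigenvalue that moves quickly relative to its gap forces a nearby collision. The lower bound is in the spirit of the Poisson integral constraints on feedback \citep{freudenberg}, and its example uses the Ramanujan graphs of \citet{mss}.

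\subsection{Paper Organization}

Section~\ref{sec:defs} fixes notation. Section~\ref{sec:review} specializes bounded in-degree approximations to Gaussian networks. Section~\ref{sec:upper} gives the algorithm, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} lists open problems. The appendices contain the proofs.

\section{Notation and Definitions}\label{sec:defs}

\begin{itemize}
\item For a matrix $M$, we write $M_i$ for row $i$, $\|M\|$ for the operator norm, and $\|M\|_F$ for the Frobenius norm. For a vector $x$, $x_S$ is its restriction to the index set $S$. Logarithms are natural, and $\psi(x):=x-1-\log x\geq0$.

\item A graph $G$ on $[m]:=\{1,\dots,m\}$ is given by parent sets $A(i)\subseteq[m]\setminus\{i\}$. For $K<m$, the class $\calG_K$ consists of the graphs with all in-degrees $K$. The connected class $\conG_K$ consists of the graphs in which a root has no parents and reaches every node, and all other in-degrees are $K$. A matrix is \emph{supported on} $G$ if its $(i,j)$ entry vanishes whenever $j\notin A(i)\cup\{i\}$.

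\item A \emph{network on} $G$ is the law $Q$ of a process $Y_1,Y_2,\ldots$ in $\mathbb{R}^m$ with the following property. Given the past, the coordinates of $Y_t$ are independent, and the law of $Y_{i,t}$ depends only on the past of the processes in $A(i)\cup\{i\}$. It is \emph{stable} if $\sup_t\E\|Y_t\|^2<\infty$.

\item A network on $G$ is \emph{linear} if
\[
Y_t=\sum_{k=1}^{t-1}B_{t,k}Y_{t-k}+W_t ,
\]
where the real matrices $B_{t,k}$ are supported on $G$ and the $W_{i,t}\sim\mathcal N(0,s_{i,t})$ are independent, with $s_{i,t}>0$. We require the parameters to converge: $s_{i,t}\to s_i\in(0,\infty)$ and $\sum_k\|B_{t,k}-B_k\|_F^2\to0$, where $B_{t,k}:=0$ for $k\geq t$. Put $B(z):=I-\sum_{k\geq1}B_kz^k$. The network is \emph{first-order} if $Y_t=MY_{t-1}+W_t$. It is then stable if $M$ has spectral radius less than one.

\item The divergence rate is $\rate(P\|Q):=\liminf_n\frac1n\KL(P^n\|Q^n)$, where $P^n$ and $Q^n$ are the laws of the first $n$ time steps.
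\end{itemize}

\begin{assumption}\label{as:main}
The true network $P$ is the stationary process $X_t=CX_{t-1}+N_t$, where the $N_t\sim\mathcal N(0,I)$ are independent and $\|C\|\leq\rho$ for a fixed $\rho\in(0,1)$.
\end{assumption}

Assumption~\ref{as:main} holds throughout. The matrix $C$ may be dense.

\section{Bounded In-Degree Approximations}\label{sec:review}

For a graph $G$, the approximation of \citet{qpk} is
\[
\Phat_G:=\prod_{i=1}^mP_{\mathbf X_i\|\mathbf X_{A(i)}} .
\]
This is the network on $G$ in which $Y_{i,t}$ has the law that $X_{i,t}$ has under $P$, given the past of the processes in $A(i)\cup\{i\}$. By the chain rule, it minimizes $\KL(P^n\|Q^n)$ among networks $Q$ on $G$. Let $D(G):=\rate(P\|\Phat_G)$. The sum over $i$ of the directed information rates from $A(i)$ to $i$ equals $D(\emptyset)-D(G)$, where $\emptyset$ is the graph with no edges.

Let $C_G$ be obtained from $C$ by keeping the diagonal and the entries on edges of $G$, and let $\delta(G):=\|C-C_G\|_F^2$. For a linear network, define
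\[
E(z):=B(z)(I-zC)^{-1}-I,\qquad \eta_i^2:=\frac1{2\pi}\int_0^{2\pi}\|E_i(e^{\mathrm i\omega})\|^2\,d\omega .
\]

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Every linear network $Q$ satisfies $\rate(P\|Q)\geq\frac12\sum_i\log(1+\eta_i^2)$, with equality when $s_i=1+\eta_i^2$ for all $i$. If $Q$ is first-order with matrix $M$, then $\frac12\|M_i-C_i\|\leq\eta_i\leq\|M_i-C_i\|/(1-\rho)$.
\item[(b)] The network $\Phat_G$ is linear, and $\delta(G)/10\leq D(G)\leq\delta(G)/(2(1-\rho)^2)$.
\item[(c)] If a linear network is stable, then $\det B(z)\neq0$ for all $|z|<1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. When we specify a first-order network by its matrix, the noise variances are taken to be $1+\eta_i^2$.

Fix either class, $\calG_K$ or $\conG_K$. Let $D_K$ be the minimum of $D(G)$ over the class. Let $D_K^{\mathrm{st}}$ be the infimum of $\rate(P\|Q)$ over stable linear networks on graphs in the class. By Lemma~\ref{lem:basic}(b), the two optimization problems differ only in the stability constraint.

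\section{Stable Bounded In-Degree Approximations}\label{sec:upper}

In this section, all constants depend only on $\rho$. Put
\[
\theta:=(1-\rho)/8,\qquad \rho_k:=\rho+k\theta ,
\]
so that $\rho<\rho_1<\dots<\rho_7<1$.

\subsection{Rewiring a Few Nodes into a Controller}

Let $d:=\lceil\delta(G)\rceil$ and $J:=d\log(2+m/d)$. The matrix $C_G$ has only $O(d)$ eigenvalues of modulus at least $\rho_2$. By Lemma~\ref{lem:basic}(a), replacing a row by any bounded row costs $O(1)$, and replacing it by a row of norm $e^{O(J)}$ costs $O(J)$. We can therefore afford a controller made of $O(J)$ nodes, one of which has exponentially large gain.

Let $z$ denote a delay of one time step, and omit the noise. The controller reads a weighted sum $\bar x=z^\ell\gamma^\top x$ of the other processes, computed by a binary tree with $\ell$ layers. Given real polynomials $g(z)=\sum_{k=0}^Lg_kz^k$ and $q(z)=1-\sum_{k=1}^Lq_kz^k$, let $\Gamma$ be the largest modulus of their coefficients. The remaining controller nodes are
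\begin{equation}\label{eq:circuit}
\begin{aligned}
f_k&=z\,(f_{k+1}+g_k\bar x/\Gamma), &&0\leq k\leq L,\\
h_k&=z\,(h_{k+1}+q_ky/\Gamma), &&2\leq k\leq L,\\
y&=z\,(q_1y+\Gamma h_2+\Gamma f_0),
\end{aligned}
\end{equation}
with $f_{L+1}=h_{L+1}=0$. Each has at most two parents, and together they give $q(z)y=z^2g(z)\bar x$. The output $y$ is fed to a set $S$ of nodes with weights $\beta$.

There are two obstacles. A single loop cannot move a repeated eigenvalue with independent eigenvectors, and it needs a large gain to move clustered ones. Also, a node in $S$ must give up a parent to receive $y$, which changes the matrix that $S$ was chosen for. Algorithm~1 deals with both by a small random change of the diagonal, which separates the spectrum for all choices of $S$ at once. Below, $\Pi_\lambda$ is the spectral projector of the eigenvalue $\lambda$, and $c_*$ is a large constant.

\begin{center}
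\begin{tabular}{@{}r@{\ \ }p{0.88\linewidth}@{}}
\multicolumn{2}{@{}l}{\textbf{Algorithm 1.} \textsc{Stabilize}}\\
\hline
\multicolumn{2}{@{}l}{\textbf{Input:} $C$, $\rho$, $G$}\\
\hline
1.& \textbf{If} $\delta(G)<(1-\rho)^2$, \textbf{return} $C_G$.\\
2.& $w\gets\lceil c_*J\rceil$. \textbf{If} $w\geq m$, \textbf{return} the zero matrix.\\
3.& Choose a set $\calW$ of $w$ nodes, avoiding the root if there is one. Delete their rows and columns from $C_G$.\\
4.& $\varepsilon\gets\theta\sqrt{d/m}$. Add independent uniform variables $\xi_i\in[-\varepsilon,\varepsilon]$ to the diagonal. Call the result $M$.\\
5.& For each eigenvalue $\lambda$ of $M$ with $|\lambda|\geq\rho_4$, select a node $i$ maximizing $|(\Pi_\lambda)_{ii}|$. Let $S$ be the set of selected nodes.\\
6.& For each $i\in S$, set to zero the coefficient of its lowest-numbered parent $j(i)$. Call the result $M^S$. Let $S'\gets(S\cup\{j(i):i\in S\})\setminus\calW$.\\
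7.& \textbf{If} $M^S$ has spectral radius less than $\rho_5$, \textbf{return} $M^S$ padded with zeros.\\
8.& Draw $\beta\in[-1,1]^S$ and $\gamma\in[-1,1]^{S'}$ uniformly, and extend them by zeros. Compute $g$ and $q$ as in Lemma~\ref{lem:bezout}.\\
9.& Build the tree and the nodes \eqref{eq:circuit} on $\calW$. Add the term $\beta_iy$ to the update of each $i\in S$. \textbf{Return} the resulting $m\times m$ matrix.\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:upper}
Let $K\geq2$, let $G$ belong to $\calG_K$ or $\conG_K$, and let $D=D(G)$. With probability at least $1/4$, Algorithm~1 returns a stable first-order network $Q$, on a graph in the same class, with
\[
\rate(P\|Q)\leq c\,D\log\Big(2+\frac m{1+D}\Big).
\]
The constant $c$ depends only on $\rho$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\begin{remark}
The graph $G$ need not be optimal, so the theorem also applies to the greedy and $r$-best approximations of \citet{qpk}. Only $O(J)$ parent sets change. The new edges serve to stabilize the model and should not be read as influences in $P$.
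\end{remark}

\subsection{Cases with Constant Cost}

For a single parent, or for weak coupling, no rewiring is needed.

\begin{proposition}\label{prop:const}
Suppose that $G$ has in-degrees at most $K$, and that $K=1$ or $\rho\sqrt{K+1}<1$. Then some stable first-order network on $G$ has divergence rate $O(D(G))$.
\end{proposition}

The proof is in Appendix~\ref{app:const}.

\section{Lower Bounds}\label{sec:lower}

Fix $K\geq2$ and $2\sqrt K/(K+1)<\rho<1$. In this section, constants depend only on $K$ and $\rho$. Put
\[
\kappa:=\frac{\rho(K+1)}{2\sqrt K}>1 .
\]

\subsection{A Balanced Network}

\citet{mss} proved that for every $b$, some sum of $K+1$ permutation matrices of size $b$ has second singular value at most $2\sqrt K$. After multiplying by a permutation, we may assume that one summand is the identity. Call this sum $H$.

\begin{example}\label{ex:balanced}
Let $1\leq d\leq m$ and $b:=\lfloor m/d\rfloor$. Form $d$ disjoint blocks of $b$ nodes. Let $M$ equal $\kappa H/(K+1)$ on each block and zero elsewhere. Let the columns of $U\in\mathbb R^{m\times d}$ be the indicator vectors of the blocks, divided by $\sqrt b$. Define
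\[
C:=M-\kappa UU^\top .
\]
Then $MU=\kappa U$, $CU=0$, $U^\top C=0$, and $\|C\|\leq2\kappa\sqrt K/(K+1)=\rho$. Each node in a block is excited by at most $K$ other nodes and is weakly inhibited by the whole block.
\end{example}

\subsection{Stable Linear Approximations}

\begin{theorem}\label{thm:lower}
There are positive constants $b_0,c_1,c_2$ such that the following hold in Example~\ref{ex:balanced} whenever $b\geq b_0$.
\begin{enumerate}
\item[(a)] For both classes, $D_K=\Theta(d)$, while $D(\emptyset)=\Theta(m)$.
\item[(b)] For every $K'\geq K$, every stable linear network $Q$ with in-degrees at most $K'$ satisfies
\[
\rate(P\|Q)\geq c_1d\,\Big(\log\frac b{K'}-c_2\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A sparse model that fits well must be close to $M$, which gives $B(1/\kappa)$ at least $d$ small singular values. Stability makes $\log|\det B|$ harmonic, and Harnack's inequality then converts those singular values into a bound on the divergence.

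Taking $K'=K$ shows that Theorem~\ref{thm:upper} is optimal for every order of magnitude of $D$ between $1$ and $m$. Taking also $d=1$ gives the following.

\begin{corollary}
For both classes, the supremum of $D_K^{\mathrm{st}}/D_K$ over networks with $m$ processes and $D_K>0$ is $\Theta(\log m)$. For large $m$, there is a network whose optimal approximations capture a $1-O(1/m)$ fraction of the total directed information rate and are all unstable.
\end{corollary}

\begin{remark}
A norm constraint is much more expensive than stability. Take $d=1$, and let $M'$ have in-degrees at most $K$ and $\|M'\|\leq1$. The matrix $M-M'$ has at most $(2K+1)m$ nonzero entries, so
\[
\kappa-1\leq U^\top(M-M')U\leq\sqrt{(2K+1)/m}\;\|M-M'\|_F .
\]
Since $\|M-C\|_F=\kappa$, we get $\|M'-C\|_F^2=\Omega(m)$. The rows of $M'-C$ have norm at most two, so the rate is $\Omega(m)$ by Lemma~\ref{lem:basic}(a). This includes rescaling $M$ until it is stable.
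\end{remark}

\subsection{The Reverse Divergence}

A nonlinear model can keep its variance bounded simply by clipping. Neither clipping nor Algorithm~1 ensures that the generated trajectories are typical for $P$. That is measured by the reverse divergence, and no sparse model can make it small.

\begin{theorem}\label{thm:reverse}
Take $d=1$ in Example~\ref{ex:balanced}, and let $a:=\log\kappa/\log(K+1)>0$. For large $m$, every network $Q$ with in-degrees at most $K$, linear or not, satisfies
\[
\rate(Q\|P)=\Omega(m^a/\log m).
\]
\end{theorem}

The proof is in Appendix~\ref{app:reverse}.

\section{Conclusion}\label{sec:concl}

We determined the worst-case cost of requiring a bounded in-degree approximation to be stable. It is a logarithmic factor, attained by turning a few nodes into a controller. One network separates three goals: the best sparse model has divergence rate $\Theta(1)$, the best stable sparse linear model has rate $\Theta(\log m)$, and every sparse model has reverse rate $m^{\Omega(1)}$.

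Several questions remain. Our upper bound uses the fact that principal submatrices of a contraction are contractions, and we have not proved it for general stable $C$. We do not know whether it can be attained without changing any parent set. We have also not determined the cost for $1/\sqrt{K+1}\leq\rho\leq2\sqrt K/(K+1)$, where it lies between constant and logarithmic.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

On the unit circle, the singular values of $(I-zC)^{-1}$ lie in $[1/2,1/(1-\rho)]$. Hence the $L^2(P)$ norm of a linear combination of the $X_{j,t}$ is equivalent to the $\ell^2$ norm of its coefficients.

(a) Under $P$, the difference between the conditional means that $P$ and $Q$ assign to $X_{i,t}$ has second moment tending to $\eta_i^2$. The chain rule gives
\[
\rate(P\|Q)=\frac12\sum_i\Big(\frac{1+\eta_i^2}{s_i}-1+\log s_i\Big),
\]
which is minimized by $s_i=1+\eta_i^2$. In the first-order case, $E(z)=z(C-M)(I-zC)^{-1}$, and the bounds on $\eta_i$ follow.

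(b) Gaussian conditional laws have linear means and deterministic variances. By stationarity, the predictors from $t-1$ lags converge in $L^2$ to the predictor from the infinite past. Their coefficients therefore converge in $\ell^2$, and their error variances converge to limits that are at least one. So $\Phat_G$ is linear.

Let $\delta_i:=\|(C-C_G)_i\|^2\leq1$. The coefficient of $z$ in $B(z)-(I-zC)$ is $C-B_1$, and $B_1$ is supported on $G$. Thus $\eta_i^2\geq\delta_i/4$. Since $\log(1+x)\geq4x/5$ on $[0,1/4]$, part (a) gives $D(G)\geq\delta(G)/10$. The upper bound follows by comparison with the first-order network with matrix $C_G$.

(c) Fix $t_0$, and let $T_j$ be the coefficient of $W_{t_0}$ in $Y_{t_0+j}$. Then $T_0=I$ and $T_j=\sum_{k=1}^jB_{t_0+j,k}T_{j-k}$. Stability gives a bound $\|T_j\|\leq V$ that is uniform in $j$ and $t_0$. For $|z|<1$, put $T(z):=\sum_jT_jz^j$. Then
\[
B(z)T(z)-I=\sum_{j\geq1}z^j\sum_{k=1}^j(B_{t_0+j,k}-B_k)T_{j-k}.
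\]
The right side has norm at most $V\big(\sum_j\sqrt j\,|z|^j\big)\sup_{t\geq t_0}\big(\sum_k\|B_{t,k}-B_k\|_F^2\big)^{1/2}$. This is less than one for large $t_0$, so $B(z)$ is invertible. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Implied constants depend only on $\rho$. Until Section~\ref{app:assemble}, they do not depend on $c_*$.

\subsection{Two Facts About Matrices}

Call a square matrix \emph{$a$-close} if it equals $C'+\Delta$ with $\|C'\|\leq\rho_1$ and $\|\Delta\|_F^2\leq a$. Since $|1-xe^{\mathrm i\omega}|\geq|\sin\omega|$ for real $x$, every complex $\lambda$ and every $R>0$ satisfy
\begin{equation}\label{eq:mean}
\frac1{2\pi}\int_0^{2\pi}\log^+\frac1{|1-\lambda Re^{\mathrm i\omega}|}\,d\omega\leq\log2 .
\end{equation}

\begin{lemma}\label{lem:outliers}
Let $M$ be $a$-close, and count eigenvalues with multiplicity.
\begin{enumerate}
\item[(a)] At most $a/\theta^2$ eigenvalues have modulus at least $\rho_2$. Their moduli sum to at most $2a/\theta^2$.
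\item[(b)] Let $k\in\{3,5\}$, and let $p(z)$ be the product of $1-\lambda z$ over the eigenvalues with $|\lambda|\geq\rho_k$. Then $p(z)(I-zM)^{-1}$ is holomorphic on $|z|\leq1/\rho_k$ and has norm at most $e^{O(1+a)}$ on $|z|\leq1/\rho_{k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose there are $j$ such eigenvalues. By Weyl's inequality, the sum of their moduli is at most the sum of the $j$ largest singular values, which is at most $j\rho_1+\sqrt{ja}$. It is also at least $j\rho_2$. Both claims follow.

(b) Holomorphy follows from Cramer's rule. Let $\Delta'$ be the part of the singular value decomposition of $\Delta$ with singular values above $\theta$. Its nuclear norm is at most $a/\theta$, and $C'':=M-\Delta'$ has norm at most $\rho_2$. For $|z|\leq1/\rho_3$, write
\[
I-zM=(I-zC'')(I-Y(z)),\qquad Y(z):=z(I-zC'')^{-1}\Delta' .
\]
Here $\|(I-zC'')^{-1}\|\leq1/\theta$, and $Y(z)$ has nuclear norm at most $a/\theta^2$. The $j$th singular value of $I-Y$ exceeds that of $Y$ by at most one. So $f:=\det(I-Y)$ and $\adj(I-Y)$ are both bounded by $e^{a/\theta^2}$, and
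\[
\|f(z)(I-zM)^{-1}\|\leq e^{a/\theta^2}/\theta .
\]
The function $h:=f/p$ is holomorphic and has no zeros on $|z|\leq1/\rho_k$, and $h(0)=1$. On the boundary circle, the mean of $\log^+|h|$ is $O(a)$ by \eqref{eq:mean} and part (a). The mean of $\log|h|$ is zero. Hence the mean of $\big|\log|h|\big|$ is $O(a)$, and the Poisson formula gives $|h|\geq e^{-O(a)}$ on $|z|\leq1/\rho_{k+1}$. Dividing by $h$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $M_0$ be any square matrix of size at most $m$, and let $\xi$ have independent uniform entries in $[-\varepsilon,\varepsilon]$. With probability at least $1-8m^3\tau/\varepsilon$, the eigenvalues of $M_0+\diag\xi$ are simple and at mutual distance at least $\tau$.
\end{lemma}

\begin{proof}
The discriminant of the characteristic polynomial is a polynomial in $\xi$. It has degree at most $2m$ in each $\xi_i$, because the coefficients of the characteristic polynomial are affine in $\xi_i$. It is not identically zero, by Gershgorin's theorem applied to widely spaced $\xi_i$. Put $R:=4m\tau$. Given the other coordinates, $\xi_i$ is within $R$ of a complex root of the discriminant with probability at most $2mR/\varepsilon$. So, except with probability $8m^3\tau/\varepsilon$, adding any complex $t$ with $|t|<R$ to any one diagonal entry leaves the spectrum simple. Assume this holds.

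Let $\lambda$ be an eigenvalue. Since $\Pi_\lambda$ has trace one, $|(\Pi_\lambda)_{ii}|\geq1/m$ for some $i$. Add $t$ to entry $(i,i)$. On $|t|<R$, the eigenvalues form holomorphic branches that never meet. The branch $\lambda(t)$ has $\lambda'(0)=(\Pi_\lambda)_{ii}$, so it is not constant.

The characteristic polynomial is affine in $t$. A number that is an eigenvalue for two values of $t$ is therefore an eigenvalue for all $t$, and the branch through it is constant. It follows that $\lambda(t)$ is injective and omits all the other eigenvalues of $M_0+\diag\xi$. By Koebe's one-quarter theorem, its image contains the open disc about $\lambda$ of radius $R|\lambda'(0)|/4\geq\tau$.
\end{proof}

\subsection{Separating the Spectrum}

Suppose that Algorithm~1 reaches line~3. Then $1\leq d\leq m$. Define
\[
r:=\lceil d/\theta^2\rceil,\qquad d_1:=d+r,\qquad r_1:=\lceil d_1/\theta^2\rceil,\qquad Z:=\binom{m+r_1}{r_1}.
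\]
We have $r_1=O(d)$ and $J\geq\max(d,\log m)$. Both $Z$ and $\varepsilon^{-r_1}$ are at most $e^{O(J)}$, and $[m]$ has at most $Z$ subsets of size at most $r_1$.

Call $M^S$ a \emph{candidate} if $S$ is any set of at most $r$ nodes outside $\calW$, each having a parent in $G$. Each candidate is a fixed matrix plus $\diag\xi$. A principal submatrix of $C$, plus $\diag\xi$, has norm at most $\rho_1$. Thus $M=M^\emptyset$ is $d$-close and every candidate is $d_1$-close. Put $\tau:=\varepsilon/(32m^3Z)$, so that $e^{-O(J)}\leq\tau\leq\theta$.

The minimum gap alone is too weak for our purpose, since we must multiply up to $r_1$ gaps. The next lemma bounds the whole product.

\begin{lemma}\label{lem:product}
With probability at least $1/2$, every candidate has simple eigenvalues at mutual distance at least $\tau$, and each of its eigenvalues $\lambda$ with $|\lambda|\geq\rho_3$ satisfies
\begin{equation}\label{eq:product}
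\prod_{\mu\neq\lambda}\min(1,|\lambda-\mu|/\theta)\geq e^{-O(J)} ,
\end{equation}
where $\mu$ ranges over its other eigenvalues.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gap}, the first claim fails with probability at most $1/4$.

Fix a candidate and a point $\zeta$ with $|\zeta|\geq\rho_3$. Define
\[
\pi(\zeta):=\prod_\mu\min(1,|\zeta-\mu|/\theta).
\]
Let $\chi_T$ be the determinant of $\zeta I-M^S$ with the rows and columns in $T$ deleted. All of these are almost surely nonzero. For $i\notin T$, we have $\chi_{T\cup\{i\}}/\chi_T=1/(x-\xi_i)$, where $x\in\mathbb C$ depends only on the coordinates of $\xi$ outside $T\cup\{i\}$. Also $\E|x-\xi_i|^{-1/2}\leq2/\sqrt\varepsilon$ for every fixed $x$. Write $\chi_T/\chi_\emptyset$ as a telescoping product, and integrate out the variables in the order in which they are deleted. This gives
\begin{equation}\label{eq:moment}
\E|\chi_T/\chi_\emptyset|^{1/2}\leq(2/\sqrt\varepsilon)^{|T|}.
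\end{equation}

Call an eigenvalue $\mu$ near if $|\zeta-\mu|<\theta$, and far otherwise. The number $k$ of near eigenvalues is at most $r_1$ by Lemma~\ref{lem:outliers}(a). Expanding $\det((\zeta+t)I-M^S)$ in principal minors gives the power series identity
\[
\prod_{\mu\text{ near}}\Big(1+\frac t{\zeta-\mu}\Big)=\Big(\sum_Tt^{|T|}\frac{\chi_T}{\chi_\emptyset}\Big)\prod_{\mu\text{ far}}\Big(1+\frac t{\zeta-\mu}\Big)^{-1}.
\]
For $j\leq r_1$, the coefficient of $t^j$ in the last product has modulus at most $Z\theta^{-j}$. Compare the coefficients of $t^k$ and multiply by $\theta^k$ to get
\[
\frac1{\pi(\zeta)}\leq Z\sum_{|T|\leq r_1}|\chi_T/\chi_\emptyset| .
\]
By \eqref{eq:moment}, $\E\,\pi(\zeta)^{-1/2}\leq Z^{3/2}(2/\sqrt\varepsilon)^{r_1}\leq e^{O(J)}$.

Take a $(\tau/m)$-net of the annulus $\rho_3\leq|\zeta|\leq1+\sqrt{d_1}$, with $e^{O(J)}$ points. By Markov's inequality and a union bound, with probability at least $3/4$ we have $\pi(\zeta)\geq e^{-O(J)}$ for all candidates and all net points. An eigenvalue $\lambda$ with $|\lambda|\geq\rho_3$ is within $\tau/m$ of some net point $\zeta$. For $\mu\neq\lambda$, the gap bound gives $|\zeta-\mu|\leq(1+1/m)|\lambda-\mu|$. So the left side of \eqref{eq:product} is at least $\pi(\zeta)/e$.
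\end{proof}

From now on, assume the conclusion of Lemma~\ref{lem:product}. We will combine it with
\begin{equation}\label{eq:factor}
|1-\mu/\zeta|\geq\frac{|\zeta-\mu|}{|\zeta-\mu|+|\mu|}\geq\frac\theta{1+|\mu|}\,\min(1,|\zeta-\mu|/\theta).
\end{equation}
By Lemma~\ref{lem:outliers}(a), the product of $\theta/(1+|\mu|)$ over the eigenvalues of a candidate with $|\mu|\geq\rho_2$ is at least $e^{-O(d)}$.

\subsection{Choosing Where to Read and Write}

Let $S$ now be the set chosen in line~5. By Lemma~\ref{lem:outliers}(a), $|S|\leq r$. If node $i$ has no parents, then row $i$ of $M$ has only a diagonal entry, of modulus at most $\rho_1$. An eigenvector with $|\lambda|\geq\rho_4$ then vanishes at $i$, so $(\Pi_\lambda)_{ii}=0$ and $i\notin S$. Hence line~6 is well defined and $M^S$ is a candidate.

\begin{lemma}\label{lem:ports}
Let $\lambda$ be an eigenvalue of $M^S$ with $|\lambda|\geq\rho_5$. Let $v$ and $u$ be right and left eigenvectors with $u^\top v=1$. Then $\|v_{S'}\|\,\|u_S\|\geq e^{-O(J)}$.
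\end{lemma}

\begin{proof}
We first work with $M$. Let $|\zeta|\geq\rho_4$. Lemma~\ref{lem:outliers}(b) with $k=3$, together with \eqref{eq:factor}, gives $\|(\zeta I-M)^{-1}\|\leq e^{O(d)}/\pi(\zeta)$. Let $\nu$ be the eigenvalue of $M$ closest to $\zeta$. If $|\zeta-\nu|\geq\theta$, then $\pi(\zeta)=1$. Otherwise $|\nu|\geq\rho_3$. Every other eigenvalue satisfies $|\zeta-\mu|\geq|\nu-\mu|/2$, and at most $r$ factors of $\pi(\zeta)$ are less than one. By \eqref{eq:product}, $\pi(\zeta)\geq2^{-r}e^{-O(J)}|\zeta-\nu|$. Therefore
\begin{equation}\label{eq:resolvent}
\|(\zeta I-M)^{-1}\|\leq e^{O(J)}\qquad\text{if }|\zeta|\geq\rho_4\text{ and }|\zeta-\nu|\geq\tau/4 .
\end{equation}

We claim that for all $|\zeta|\geq\rho_5$ and all vectors $x$,
\begin{equation}\label{eq:hautus}
\|x\|\leq e^{O(J)}\big(\|(\zeta I-M)x\|+\|x_S\|\big).
\end{equation}
By \eqref{eq:resolvent}, we may assume $|\zeta-\nu|<\tau/4$. The circle $|\zeta'-\nu|=\tau/2$ encloses $\zeta$, and \eqref{eq:resolvent} applies at each of its points. Integrating the resolvent around it gives $\|\Pi_\nu\|\leq e^{O(J)}$. Integrating the identity
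\[
(\zeta'I-M)^{-1}x=\frac{x-(\zeta'I-M)^{-1}(\zeta I-M)x}{\zeta'-\zeta}
\]
gives $\|x-\Pi_\nu x\|\leq e^{O(J)}\|(\zeta I-M)x\|$. Since $|\nu|\geq\rho_4$, some $i\in S$ has $|(\Pi_\nu)_{ii}|\geq1/m$. The vector $\Pi_\nu x$ is a multiple of column $i$ of $\Pi_\nu$, so
\[
\|\Pi_\nu x\|\leq m\|\Pi_\nu\|\,|(\Pi_\nu x)_i|\leq e^{O(J)}\big(|x_i|+\|x-\Pi_\nu x\|\big).
\]
This proves \eqref{eq:hautus}. The same argument proves it with $M^\top$ in place of $M$.

The matrix $M^S-M$ vanishes outside $S\times S'$ and has norm at most $\sqrt r$. Hence
\[
\|(\lambda I-M)v\|\leq\sqrt r\,\|v_{S'}\|,\qquad\|(\lambda I-M^\top)u\|\leq\sqrt r\,\|u_S\| .
\]
By \eqref{eq:hautus}, $1\leq\|u\|\,\|v\|\leq e^{O(J)}\|u_S\|\,\|v_{S'}\|$.
\end{proof}

\subsection{Designing the Controller}

Let $\Lambda$ be the set of eigenvalues of $M^S$ with modulus at least $\rho_5$, and suppose it is nonempty. Then $S$ is nonempty. Put $\ell:=1+\lceil\log_2|S'|\rceil$ and
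\[
p(z):=\prod_{\lambda\in\Lambda}(1-\lambda z),\qquad\phi(z):=z^{\ell+3}\,p(z)\,\gamma^\top(I-zM^S)^{-1}\beta .
\]

\begin{lemma}\label{lem:bezout}
With probability at least $1/2$ over $\beta$ and $\gamma$, there are real polynomials $g$ and $q$, of degree $O(J)$ and with coefficients of modulus at most $e^{O(J)}$, such that $q(0)=1$ and $pq-g\phi$ has no zeros in $|z|\leq1$.
\end{lemma}

\begin{proof}
For $\lambda\in\Lambda$, with $u$ and $v$ as in Lemma~\ref{lem:ports},
\begin{equation}\label{eq:value}
\phi(1/\lambda)=\lambda^{-\ell-3}\,(\gamma^\top v)(u^\top\beta)\prod_{\mu\in\Lambda\setminus\{\lambda\}}(1-\mu/\lambda).
\end{equation}
The event $|\gamma^\top v|<t\max_{i\in S'}|v_i|$ has probability at most $t$, and likewise for $u^\top\beta$. Take $t=1/(4r_1)$ and apply Lemma~\ref{lem:ports}. With probability at least $1/2$, we have $|(\gamma^\top v)(u^\top\beta)|\geq e^{-O(J)}$ for all $\lambda\in\Lambda$. The product in \eqref{eq:value} has modulus at least $e^{-O(J)}$, by \eqref{eq:product} and \eqref{eq:factor}. Also $|\lambda|\leq1+\sqrt{d_1}$ and $\ell=O(1+\log d)$, so $|\lambda|^{\ell+3}\leq e^{O(d)}$. Hence $|\phi(1/\lambda)|\geq e^{-O(J)}$.

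Define the interpolating polynomial
\[
g(z):=-\sum_{\lambda\in\Lambda}\frac1{\phi(1/\lambda)}\prod_{\mu\in\Lambda\setminus\{\lambda\}}\frac{1-\mu z}{1-\mu/\lambda}.
\]
It is real, because $\Lambda$ is closed under conjugation and $\phi$ has real coefficients. Its degree is less than $r_1$. Its coefficients are at most $e^{O(J)}$, because $\prod_{\mu\in\Lambda}(1+|\mu|)\leq e^{O(d)}$.

The function $1+g\phi$ vanishes at each zero of $p$, and these zeros are simple. So $q_\infty:=(1+g\phi)/p$ is holomorphic on $|z|\leq1/\rho_5$, and $q_\infty(0)=1$. By Lemma~\ref{lem:outliers}(b) with $k=5$, we have $|1+g\phi|\leq e^{O(J)}$ on $|z|=1/\rho_6$. By \eqref{eq:mean}, the mean of $\log^+|q_\infty|$ on that circle is $O(J)$. Subharmonicity gives $|q_\infty|\leq e^{O(J)}$ on $|z|\leq1/\rho_7$. The $k$th Taylor coefficient of $q_\infty$ is thus at most $e^{O(J)}\rho_7^k$.

On the unit disc, $|p|\leq e^{O(d)}$. Let $q$ be the Taylor polynomial of $q_\infty$ of a sufficiently large degree $L=O(J)$, with $L\geq r_1$. Then $|pq-g\phi-1|=|p\,(q-q_\infty)|\leq1/2$ on the unit disc.
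\end{proof}

\subsection{Assembling the Network}\label{app:assemble}

If Algorithm~1 stops in line~1, then $\|C_G\|\leq\rho+\sqrt{\delta(G)}<1$, and the rate is $O(D)$ by Lemma~\ref{lem:basic}. Otherwise, Lemma~\ref{lem:basic}(b) shows that $d$, $D$, and $1+D$ have the same order, so it suffices to prove a rate of $O(J)$. If the algorithm stops in line~2, the output is stable and has rate $O(m)=O(w)$. In both cases the graph is $G$.

Now assume that the events of Lemmas~\ref{lem:product} and~\ref{lem:bezout} hold, which has probability at least $1/4$. If the algorithm stops in line~7, the output is stable and supported on $G$, and the divergence bound below applies with the controller omitted. So suppose that it reaches line~9, and call the output $M'$.

\emph{Size.} The first layer of the tree has one node $z\gamma_ix_i$ for each $i\in S'$. Each later layer adds the nodes of the previous layer in pairs, and copies an unpaired node. The tree and \eqref{eq:circuit} use $O(|S'|+L)=O(J)$ nodes. This constant does not depend on $c_*$, so we can fix $c_*$ large enough that they fit in $\calW$. Unused nodes of $\calW$ get zero rows.

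\emph{Stability.} The nodes outside $\calW$ obey $x=zM^Sx+z\beta y$. If $y$ is removed, the other controller nodes form an acyclic graph without self-loops, and they do not feed into $x$. Taking the Schur complement onto $y$ gives
\[
\det(I-zM')=\det(I-zM^S)\Big(q-\frac{g\phi}p\Big)=\frac{\det(I-zM^S)}{p(z)}\,(pq-g\phi).
\]
Neither factor on the right vanishes in $|z|\leq1$. So $M'$ has spectral radius less than one.

\emph{Graph.} Controller nodes have at most two parents. Each $i\in S$ exchanges the parent $j(i)$ for $y$. All other nodes outside $\calW$ keep their parent sets, with coefficient zero on parents in $\calW$.

For the connected class, the root is in neither $\calW$ nor $S$. Make it a parent, with coefficient zero, of each first-layer node and each unused node of $\calW$. It then reaches all of $\calW\cup S$. By induction along a spanning tree of $G$, it reaches all other nodes too. Finally, pad the parent sets to size $K$ with zero coefficients, except at the root.

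\emph{Divergence.} On the rows outside $\calW$, the matrix $M'-C$ is a sum of five terms. They come from restricting to $G$, deleting the columns in $\calW$, adding $\diag\xi$, cutting the edges in line~6, and adding $\beta$. Their squared Frobenius norms are at most $d$, $w$, $d$, $r$, and $r$. The rows of $M'$ in $\calW\setminus\{y\}$ have norm at most $\sqrt2$, and row $y$ has norm at most $\sqrt3\,\Gamma\leq e^{O(J)}$. By Lemma~\ref{lem:basic}(a),
\[
\rate(P\|Q)\leq O(d+w)+\tfrac12\log\big(1+e^{O(J)}\big)=O(J).
\]
This proves Theorem~\ref{thm:upper}. \qed

\section{Proof of Proposition~\ref{prop:const}}\label{app:const}

Each row of $C_G$ has at most $K+1$ nonzero entries and Euclidean norm at most $\rho$. If $\rho\sqrt{K+1}<1$, its absolute row sums are less than one, so $C_G$ is stable. Lemma~\ref{lem:basic} bounds its rate by $O(D(G))$.

If $K=1$, each strongly connected component of $G$ is a single node or a cycle. The spectrum of $C_G$ is the union of the spectra of the components. The matrix $C_G$ is $\delta(G)$-close, so by Lemma~\ref{lem:outliers}(a), at most $\delta(G)/\theta^2$ cycles have an eigenvalue of modulus at least one. Set one edge coefficient to zero in each of them. Their eigenvalues become diagonal entries of $C$, so the result is stable. Its squared Frobenius distance from $C$ is $O(\delta(G))$, and Lemma~\ref{lem:basic} applies again. \qed

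\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

(a) By Lemma~\ref{lem:basic}(b), it suffices to estimate $\delta$. Some graph in $\calG_K$ supports $M$, and it has $\delta(G)\leq\|\kappa UU^\top\|_F^2=\kappa^2d$.

The doubly stochastic matrix $H/(K+1)$ has second singular value less than one, so it is irreducible. Choose one node in each block, and make one of the chosen nodes the root by deleting its parents. Make the root a parent of the other chosen nodes and of the nodes outside the blocks, dropping another parent where needed. The resulting graph is in $\conG_K$. Only $d$ nonzero rows of $C$ are affected, so $\delta$ grows by at most $d$.

Conversely, for any graph in either class, each row in a block has at least $b-2K-1\geq b/2$ omitted entries equal to $-\kappa/b$. So $\delta(G)\geq d/2$. By irreducibility, each such row also has an off-diagonal entry of at least $\kappa/(K+1)-\kappa/b$. Since $db\geq m/2$, we get $\delta(\emptyset)=\Theta(m)$.

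(b) Let $D_0:=\frac12\sum_i\log(1+\eta_i^2)$, which is at most $\rate(P\|Q)$. Define
\[
\Sigma:=\diag(1+\eta_i^2),\qquad\Phi(z):=\Sigma^{-1/2}B(z)(I-zC)^{-1}=\Sigma^{-1/2}(I+E(z)).
\]
The entries of $\Phi$ lie in the Hardy space $H^2$. Let $h$ be the Poisson integral of the boundary values of $\|\Phi\|_F^2$. Then $h\geq\|\Phi\|_F^2$ in the unit disc, and $h(0)=m$ because $E(0)=0$. By Lemma~\ref{lem:basic}(c), the function
\[
F(z):=h(z)-m-\log|\det\Phi(z)|^2
\]
is harmonic in the disc. If $\sigma_1(z),\dots,\sigma_m(z)$ are the singular values of $\Phi(z)$, then $F(z)\geq\sum_k\psi(\sigma_k(z)^2)\geq0$. Also $F(0)=2D_0$. Harnack's inequality at $z_0:=1/\kappa$ gives
\begin{equation}\label{eq:harnack}
\sum_k\psi(\sigma_k(z_0)^2)\leq2D_0\,\frac{\kappa+1}{\kappa-1}.
\end{equation}

We next show that $d$ of these singular values are small. Put
\[
\Xi:=B(z_0)-(I-z_0M)=E(z_0)(I-z_0C)+UU^\top .
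\]
Since $CU=0$ and $(I-z_0M)U=0$, we have $\Phi(z_0)U=\Sigma^{-1/2}\Xi U$. Each row of $\Xi$ has at most $K'+K+1\leq3K'$ nonzero entries, so
\[
\|\Xi_iU\|^2\leq(3K'/b)\,\|\Xi_i\|^2 .
\]
The Cauchy-Schwarz inequality on Taylor coefficients gives $\|E_i(z_0)\|^2\leq\eta_i^2/(\kappa^2-1)$. Using $\|I-z_0C\|\leq2$ and $x/(1+x)\leq\log(1+x)$, we obtain
\begin{equation}\label{eq:small}
\|\Phi(z_0)U\|_F^2\leq\frac{3K'}b\sum_i\frac{\|\Xi_i\|^2}{1+\eta_i^2}\leq\frac{3K'}b\Big(\frac{16D_0}{\kappa^2-1}+2d\Big).
\end{equation}

The columns of $U$ are orthonormal, so \eqref{eq:small} also bounds the sum of the $d$ smallest values $\sigma_k(z_0)^2$. Keep only those terms in \eqref{eq:harnack}. By $\psi(x)\geq-1-\log x$ and Jensen's inequality,
\[
2D_0\,\frac{\kappa+1}{\kappa-1}\geq d\log\frac b{K'}-d\log\Big(1+\frac{D_0}d\Big)-O(d)\geq d\log\frac b{K'}-D_0-O(d).
\]
Rearranging proves the theorem. \qed

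\section{Proof of Theorem~\ref{thm:reverse}}\label{app:reverse}

The idea is that a node cannot learn about a shock to the network average in fewer than order $\log m$ steps, and meanwhile the shock grows.

Let $D_s\geq0$ be the term for time $s$ in the chain rule for $\KL(Q^n\|P^n)$. We may assume that all these terms are finite. Then all $Y_s$ have finite second moments. Put $k:=\lfloor\log m/(2\log(K+1))\rfloor$, fix $t\geq2$, and let
\[
\Theta:=1+\max_{t\leq s\leq t+k}D_s .
\]
It suffices to show that $\Theta=\Omega(m^a)$, since we can then sum over disjoint windows of length $k+1$. We have $\kappa<\sqrt{K+1}$, so $a<1/2$. We may therefore assume $\Theta\leq c_0\sqrt m$, for a small constant $c_0\leq1$ chosen below.

For $t\leq s\leq t+k$, write $Y_s=CY_{s-1}+V_s+W_s$, where $V_s$ is determined by the past and $W_s$ has conditional mean zero. Given the past, the coordinates of $W_s$ are independent, with variances $v_{i,s}$. The Gaussian law maximizes entropy for a given variance, so
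\begin{equation}\label{eq:onestep}
\E\|V_s\|^2+\sum_i\E\,\psi(v_{i,s})\leq2D_s\leq2\Theta .
\end{equation}
Here $U$ is the unit vector with equal entries. Put $\bar Y_s:=U^\top Y_s$ and $\bar W_s:=U^\top W_s$. By Jensen's inequality, $\psi(\E\bar W_s^2)\leq2\Theta/m$, so $\E\bar W_s^2\in[1/2,2]$ for large $m$. Since $U^\top C=0$, we have $\bar Y_s=U^\top V_s+\bar W_s$, and hence $\E\bar Y_s^2\leq4\Theta$.

For $t<s\leq t+k$, define
\[
R_s:=\E[Y_s\mid Y_1,\dots,Y_{s-1}]-MY_{s-1}=V_s-\kappa\bar Y_{s-1}U .
\]
Then $\E\|R_s\|^2=O(\Theta)$, and
\begin{equation}\label{eq:average}
\bar Y_s=\kappa\bar Y_{s-1}+U^\top R_s+\bar W_s .
\end{equation}

Realize $Q$ using an independent random seed for each node and time, and condition on $Y_1,\dots,Y_{t-1}$. Then $W_{j,t}$ is a centered function of the seed $(j,t)$. The variable $R_{i,s}$ is a function of the past of at most $2K+1$ processes. So it depends on the seed $(j,t)$ only for $j$ in a fixed set $T_i$ of size at most $(2K+1)(K+1)^{k-1}\leq2\sqrt m$. Thus $\E[R_{i,s}W_{j,t}]=0$ for $j\notin T_i$.

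By \eqref{eq:onestep} and the inequality $v\leq2+2\psi(v)$,
\[
\E\Big(\sum_{j\in T_i}W_{j,t}\Big)^2\leq2|T_i|+4\Theta\leq8\sqrt m .
\]
The Cauchy-Schwarz inequality now gives
\[
\big|\E[U^\top R_s\,\bar W_t]\big|\leq\frac1m\sum_i(\E R_{i,s}^2)^{1/2}(8\sqrt m)^{1/2}=O\big((\Theta/\sqrt m)^{1/2}\big).
\]
Choose $c_0$ so that this is at most $(\kappa-1)/4$.

Let $x_l:=\E[\bar Y_{t+l}\bar W_t]$. Then $x_0=\E\bar W_t^2\geq1/2$, and \eqref{eq:average} gives $x_l-\frac14\geq\kappa(x_{l-1}-\frac14)$ for $1\leq l\leq k$. So $x_k\geq\kappa^k/4$. On the other hand, $x_k^2\leq\E\bar Y_{t+k}^2\,\E\bar W_t^2\leq8\Theta$. Hence $\Theta\geq\kappa^{2k}/128=\Omega(m^a)$. \qed

\end{document}
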